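\documentclass[preprint, authoryear]{elsarticle}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Cop}{\mathcal{C}_2}
\newcommand{\Tdf}{\mathcal{M}_2}
\newcommand{\Dec}{\mathcal{D}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\begin{document}

\begin{frontmatter}

\title{Iterates of the generalized Markov product for tail dependence functions}
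\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Siburg and Strothmann proved that the iterates of a bivariate tail dependence function other than the comonotone one tend to zero under the Markov product induced by the independence copula.
We study the iterates, bracketed from the left, of the product induced by an arbitrary bivariate copula $C$.
Without any further assumption, they either tend to zero or are bounded away from zero and asymptotically almost periodic. The second case occurs exactly when the iteration has a nonzero fixed point, and the Ces\`aro means always converge.
The conclusion of Siburg and Strothmann remains true whenever $\int_0^1 (C(a,v)/(av)-1)_+\dd v \to 0$ as $a \searrow 0$. This condition is also necessary if the integral and the quotients $C(a,v)/a$ have limits.
For copulas with a positive H\"older continuous density on the closed unit square, the sign of one integral decides which iterates vanish. For copulas with full support, we characterize when nonvanishing iterates converge.
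\end{abstract}

\end{frontmatter}

\section{Introduction}

Models for joint extremes are often assembled from bivariate building blocks, and one would like to know how much dependence is left after many blocks have been linked.
For a pair of continuous random variables with copula $C_{XY}$, the dependence between very small values is recorded by the tail dependence function
\begin{equation*}
	\Lambda(x,y) = \lim_{s \searrow 0} \frac{C_{XY}(sx,sy)}{s} ~.
\end{equation*}
It lies between $\Lambda^0 := 0$ and $\Lambda^+(x,y) := \min\{x,y\}$.
Linking two pairs along a common variable requires a further copula $C$, which couples the two outer variables given the inner one.
For copulas, this construction is the generalized Markov product, see \cite{Durante.2007}. The independence copula $C=\Pi$ gives the Markov product of \cite{Darsow.1992}, whose iterates have convergent Ces\`aro means by \cite{Trutschnig.2013}.
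The tails of such constructions were analysed for vine copulas by \cite{Joe.2010} and \cite{Jaworski.2015}.

\cite{Siburg.2021} introduced the corresponding product $*_C$ of tail dependence functions.
For $C = \Pi$, their Theorem~5.1 states that the iterates of every $\Lambda \neq \Lambda^+$, and hence their Ces\`aro means, tend to $\Lambda^0$. Consequently, $\Lambda^0$ and $\Lambda^+$ are the only idempotents.
The same product describes the extremes along a path in a Markov tree, which are governed by a multiplicative random walk; see \cite{Segers.2020} and \cite{Hu.2022}.
The monotonicity results of \cite{Siburg.2021} carry the limit theorem over to all $C \leq \Pi$.
We are not aware of a general result beyond this class. For every other copula the product can increase tail dependence, and it need not be linear or associative.

In this paper, we obtain a limit theorem for every copula $C$ and every bivariate tail dependence function $\Lambda$, with iterates bracketed from the left.
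Our main result, Theorem~\ref{thm:alternative}, is an alternative.
If $\Gamma *_C \Lambda = \Gamma$ has no solution $\Gamma \neq \Lambda^0$, the iterates tend to zero.
Otherwise, they are bounded away from zero and asymptotically almost periodic.
The Ces\`aro means converge in both cases.

We then ask which case occurs.
Theorem~\ref{thm:copulas} shows that the conclusion of Siburg and Strothmann only needs $C \leq \Pi$ to hold asymptotically, in an integrated sense, at one edge of the unit square.
This covers a dense set of copulas, and the condition is necessary whenever two boundary limits of $C$ exist.
For copulas with a positive H\"older continuous density on $[0,1]^2$, Theorem~\ref{thm:smooth} decides the alternative for each individual $\Lambda$.
For copulas with full support, Theorem~\ref{thm:convergence} shows that nonvanishing iterates converge if and only if $\Lambda$ satisfies an aperiodicity condition.

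The proofs use a nonlinear version of the substochastic operators of \cite{Siburg.2021} and borrow several classical ideas.
The link between order preservation and $L^1$-contraction is due to \cite{Crandall.1980}, and the almost periodicity of compact orbits of contractions is familiar from \cite{Dafermos.1973}.
One step in the proof of Proposition~\ref{prop:fixed_point} follows the argument of \cite{Weil.1940} for monothetic groups; see \cite{Calka.1984} for its metric form.
Our drift conditions are modelled on \cite{Foster.1953} and \cite{Lamperti.1963}, and the use of strict contraction in Section~\ref{section:convergence} on \cite{Osher.1982}.
The alternative itself resembles the Foguel alternative for linear integral operators, see \cite{Lasota.1994}. Here, however, no kernel or irreducibility is assumed, and the main work is to control the mass that escapes to infinity.

Section~\ref{section:basics} fixes the notation, and Section~\ref{section:operator} introduces the operators.
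The alternative is proved in Section~\ref{section:iterates}.
Section~\ref{section:persistence} contains the criteria that separate its two cases, and Section~\ref{section:convergence} treats the convergence of nonvanishing iterates.

\section{Notation and preliminaries} \label{section:basics}

We write $\R_+ := [0,\infty)$, $x_\pm := \max\{\pm x, 0\}$ and $\log_\pm x := (\log x)_\pm$, and we use $\wedge$ and $\vee$ for minima and maxima.
The words increasing and decreasing are meant in the weak sense, and $\norm{\cdot}$ is the norm of $L^1(\R_+)$.

Let $\Cop$ be the set of bivariate copulas, with $\Pi(a,v) = av$ and $C^+(a,v) = a \wedge v$.
The set $\Tdf$ of bivariate tail dependence functions consists of the $2$-increasing functions $\Lambda$ on $\R_+^2$ which are homogeneous of order one and satisfy $\Lambda^0 \leq \Lambda \leq \Lambda^+$.
These functions are concave and $1$-Lipschitz in each variable; see \cite{Jaworski.2006} or Proposition~2.2 in \cite{Siburg.2021}.
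Their partial derivatives are taken from the right.
We call $\Lambda$ strict if $\Lambda(1,\infty) = \Lambda(\infty,1) = 1$, and a superscript $T$ denotes the exchange of the two arguments.

\begin{definition}
For $C \in \Cop$ and $\Gamma, \Lambda \in \Tdf$, the generalized Markov product is
\begin{equation*}
	(\Gamma *_C \Lambda)(x,y) := \int_0^\infty C\bigl(\partial_2 \Gamma(x,t), \partial_1 \Lambda(t,y)\bigr) \dd t ~.
\end{equation*}
Given $C$ and $\Lambda$, the orbit of $\Gamma$ is the sequence $\Gamma_0 := \Gamma$, $\Gamma_{n+1} := \Gamma_n *_C \Lambda$.
The iterates $\Lambda^{*_C n}$ are the orbit of $\Lambda^+$.
\end{definition}

This is the product $\phi_C(\Gamma^T,\Lambda)$ of \cite{Siburg.2021}, and it belongs to $\Tdf$ by their Theorem~3.2.
Since $\Lambda^+$ is a two-sided unit, the iterates with $n \geq 1$ are $\Lambda$, $\Lambda *_C \Lambda$, $(\Lambda *_C \Lambda) *_C \Lambda$, and so on.
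The identity
\begin{equation} \label{eqn:transpose}
	(\Gamma *_C \Lambda)^T = \Lambda^T *_{C^T} \Gamma^T
\end{equation}
translates all our results to iterates bracketed from the right.

Let $\Dec$ be the set of decreasing integrable functions $f \colon (0,\infty) \to [0,1]$, identified when they agree almost everywhere, and let $\Dec_1 := \{f \in \Dec \mid \norm{f} \leq 1\}$.
Every $f \in \Dec$ satisfies $f(t) \leq \norm{f}/t$.
The dilates $D_s f(t) := f(t/s)$, $s>0$, have norm $s\norm{f}$ and increase to the constant $f(0+)$ as $s \to \infty$.

We call $f := \partial_2\Gamma(1,\cdot)$ the profile of $\Gamma \in \Tdf$.
Passing to the profile is a bijection from $\Tdf$ onto $\Dec_1$, with inverse
\begin{equation} \label{eqn:profile}
	\Gamma(x,y) = x \int_0^{y/x} f(t) \dd t \qquad (x > 0) ~.
\end{equation}
By concavity, pointwise convergence in $\Tdf$ is equivalent to almost everywhere convergence of the profiles. By the Lipschitz property, it is uniform on $[0,1]^2$.
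Moreover, \eqref{eqn:profile} bounds the uniform distance on $[0,1]^2$ by the $L^1$-distance of the profiles.

\begin{lemma} \label{lemma:compact}
\leavevmode
\begin{enumerate}
	\item Every sequence in $\Dec_1$ has a subsequence converging almost everywhere to an element of $\Dec_1$.
	\item A set $K \subset \Dec_1$ is relatively compact in $L^1$ if and only if $\sup_{f \in K}\int_R^\infty f \to 0$ as $R \to \infty$.
	\item If $K \subset \Dec_1$ is relatively compact in $L^1$ and $\mu := \inf_{f \in K}\norm{f} > 0$, then there is an $\varepsilon > 0$ with $f \geq \varepsilon \ind_{(0,\varepsilon)}$ for all $f \in K$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from Helly's selection theorem and Fatou's lemma.
On bounded intervals, the convergence also holds in $L^1$, so uniformly small tails give relative compactness.
Conversely, totally bounded sets have uniformly small tails.
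For the last claim, choose $R > \mu/3$ with $\int_R^\infty f \leq \mu/3$ on $K$.
Then $\int_{\mu/3}^R f \geq \mu/3$, and therefore $f(\mu/3) \geq \mu/(3R)$.
\end{proof}

\section{Nonlinear substochastic operators} \label{section:operator}

Fix $C \in \Cop$ and $\Lambda \in \Tdf$.
Put $S(t) := \partial_1\Lambda(t,1)$ and let $m(v)$ be the length of the interval $\{t > 0 \mid S(t) > v\}$.
Throughout, $(U,V)$ is a random vector with distribution function $C$, and $M := m(V)$.
As $m(v) > t$ is equivalent to $v < S(t)$, we have
\begin{equation} \label{eqn:multiplier}
	\PP(U < a, M > t) = C(a,S(t)) ~, \qquad \EE M \leq 1 ~, \qquad \Lambda(x,y) = \EE\min\{x,yM\} ~.
\end{equation}
Every decreasing $m \colon (0,1) \to \R_+$ with $\int_0^1 m \leq 1$ arises in this way, up to a null set.
We have $\Lambda = \Lambda^+$ if and only if $M = 1$ almost surely, and $\Lambda$ is strict if and only if $M>0$ almost surely and $\EE M = 1$.

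\begin{definition}
For $f \in \Dec$, we set
\begin{equation*}
	Tf(t) := \EE\bigl[M ;\, M > 0,\ U < f(tM)\bigr] \quad\text{and}\quad \ell(f) := \int_0^\infty \PP\bigl(U < f(t),\ M = 0\bigr) \dd t ~.
\end{equation*}
\end{definition}

For $C = \Pi$, this is the linear operator that \cite{Siburg.2021} associate with $\Lambda^T$, restricted to $\Dec$.
The properties we need do not depend on linearity.

\begin{lemma} \label{lemma:operator}
The operator $T$ maps $\Dec$ into itself, and the following holds for $f, g, f_n \in \Dec$.
\begin{enumerate}
	\item If $f$ is the profile of $\Gamma$, then $Tf$ is the profile of $\Gamma *_C \Lambda$.
	\item $T$ and $\ell$ preserve the pointwise order, and $TD_s = D_sT$ for all $s>0$.
	\item $\norm{Tf} = \norm{f} - \ell(f)$.
	\item $\norm{(Tf - Tg)_+} \leq \norm{(f-g)_+}$, and hence $\norm{Tf-Tg} \leq \norm{f-g}$.
	\item If $f_n \to f$ almost everywhere, then $Tf_n \to Tf$ almost everywhere and $\ell(f) \leq \liminf_n \ell(f_n)$.
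\end{enumerate}
\end{lemma}

\begin{proof}
The function $Tf$ is decreasing and bounded by $\EE M \leq 1$, and the second claim is clear from the definition.
For measurable $\varphi \geq 0$, Fubini's theorem and a substitution give
\begin{equation} \label{eqn:duality}
	\int_0^\infty \varphi(t)\, Tf(t) \dd t = \int_0^\infty \EE\bigl[\varphi(t/M) ;\, M>0,\ U < f(t)\bigr] \dd t ~.
\end{equation}
In particular, $T$ respects equality almost everywhere.
The choice $\varphi = 1$ proves the third claim.
The choice $\varphi = \ind_{(0,y)}$ yields, by \eqref{eqn:multiplier},
\begin{equation} \label{eqn:primitive}
	\int_0^y Tf(t) \dd t = \int_0^\infty C\bigl(f(t), S(t/y)\bigr) \dd t ~,
\end{equation}
which is the first claim.
Next, $(Tf-Tg)_+(t) \leq \EE[M ;\, M>0,\ g(tM) \leq U < f(tM)]$.
By the same substitution, the integral of this bound is at most $\int_0^\infty \PP(g(t) \leq U < f(t)) \dd t = \norm{(f-g)_+}$.

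For the last claim, the integrand on the right of \eqref{eqn:primitive} is dominated by the integrable function $S(t/y)$.
Thus the concave primitives of $Tf_n$ converge pointwise to that of $Tf$, and their derivatives converge almost everywhere.
The statement on $\ell$ is Fatou's lemma.
\end{proof}

\begin{remark} \label{remark:coupling}
Let $f \in \Dec$ with $\norm{f} = 1$ and $\ell(f) = 0$.
Then $\QQ_f := \ind_{\{U < f(t)\}} \dd t \dd\PP$ is a probability measure, under which $M>0$ almost surely.
Denote the coordinate $t$ by $Y$ and put
\begin{equation*}
	X := \log Y ~, \qquad X' := X - \log M ~.
\end{equation*}
Under $\QQ_f$, the variable $e^X$ has density $f$, and $e^{X'}$ has density $Tf$ by \eqref{eqn:duality}.
Given $Y = t$, the law of $M$ is its law under $\PP(\,\cdot \mid U < f(t))$.
\end{remark}

\section{Iterates of the generalized Markov product} \label{section:iterates}

Three examples show what changes once $C \leq \Pi$ is dropped.
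The last two use the formula $(\Gamma *_C \Lambda)(x,y) = \EE\min\{x\,b(U), yM\}$, where $f$ is the profile of $\Gamma$ and $b(a)$ is the length of $\{f > a\}$.

\begin{example}
Suppose $C(a,v) > av$ at some point, and take $\Gamma(x,y) = \min\{x,ay\}$ and $\Lambda(x,y) = \min\{vx,y\}$.
Then $(\Gamma *_C \Lambda)(x,y) = C(a,v)\min\{x/a,y/v\}$, so that
\begin{equation*}
	(\Gamma *_C \Lambda)(a,v) = C(a,v) > av = \Gamma(a,v) = \Lambda(a,v) ~.
\end{equation*}
Hence the dependence reduction in Theorem~4.1 of \cite{Siburg.2021} fails for every $C \not\leq \Pi$.
\end{example}

\begin{example}
If $C = C^+$ and $\Lambda$ is symmetric and strict, then $(\Lambda *_C \Lambda)(x,y) = \EE\min\{xM,yM\} = \Lambda^+(x,y)$.
The iterates alternate between $\Lambda$ and $\Lambda^+$.
\end{example}

\begin{example}
Let $\Lambda_\sigma(x,y) := \EE\min\{x, y e^{\sigma Z - \sigma^2/2}\}$, with $Z$ standard normal, be the H\"usler--Reiss function with parameter $\sigma>0$. It is symmetric.
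If $C$ is the Gaussian copula with correlation $\rho \in (0,1)$, an exponential change of measure gives
\begin{equation*}
	\Lambda_\tau *_C \Lambda_\sigma = \Lambda_{\sqrt{\tau^2 + \sigma^2 - 2\rho\tau\sigma}} ~.
\end{equation*}
Thus multiplication by $\Lambda_\sigma$ fixes $\Lambda_{\sigma/(2\rho)}$. For $\rho = 1/2$, every $\Lambda_\sigma$ is idempotent.
\end{example}

\begin{definition}
The pair $(C,\Lambda)$ is called persistent if $\Gamma *_C \Lambda = \Gamma$ for some $\Gamma \in \Tdf \setminus \{\Lambda^0\}$.

A sequence $(\Gamma_n)$ in $\Tdf$ is called asymptotically almost periodic if for every $\varepsilon>0$ there is an $N$ such that any $N+1$ consecutive positive integers contain a $p$ with $|\Gamma_{n+p} - \Gamma_n| \leq \varepsilon$ on $[0,1]^2$ for all $n \geq N$.
\end{definition}

Since $T$ commutes with dilations, persistence means that $T$ has a nonzero fixed point in $\Dec$.
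One such fixed point controls all orbits.

\begin{proposition} \label{prop:compact_orbit}
Let $(C,\Lambda)$ be persistent and $f \in \Dec_1 \setminus \{0\}$.
Then $\{T^n f \mid n \geq 0\}$ is relatively compact in $L^1$ and $\inf_n \norm{T^nf} > 0$.
\end{proposition}

\begin{proof}
Let $w \neq 0$ be a fixed point and $\alpha := w(0+) > 0$.
Then $\ell(w) = 0$, which implies $\PP(U<\alpha, M=0) = 0$.
Letting $t \searrow 0$ in $w = Tw$ gives $\EE[M;\, U<\alpha] = \alpha$.
Hence $T$ maps $\{g \in \Dec \mid g \leq \alpha\}$ into itself and preserves the norm on this set.

Put $f_n := T^nf$ and $p_n := f_n \wedge \alpha$.
Then $Tp_n \leq p_{n+1}$, so $\norm{p_n}$ is increasing and bounded by $1$.
In particular, $\norm{f_n} \geq \norm{p_0} > 0$.
Given $\varepsilon>0$, choose $N$ with $\norm{p_n} - \norm{p_N} \leq \varepsilon$ for all $n \geq N$.
As $T^{n-N}p_N$ lies below $p_n$ and has norm $\norm{p_N}$, we obtain $\norm{p_n - T^{n-N}p_N} \leq \varepsilon$.
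Since $D_sw$ increases to $\alpha$, there is an $s$ with $\norm{(p_N - D_sw)_+} \leq \varepsilon$.
The function $D_sw$ is fixed by $T$, so Lemma~\ref{lemma:operator} yields
\begin{equation*}
	\norm{(p_n - D_sw)_+} \leq 2\varepsilon \qquad\text{for all } n \geq N ~.
\end{equation*}
Finally, $f_n = p_n$ on $[1/\alpha,\infty)$.
Therefore $\sup_n \int_R^\infty f_n \leq 3\varepsilon$ for large $R$, and Lemma~\ref{lemma:compact} applies.
\end{proof}

For the converse, we have to produce a fixed point from an orbit which is only known to stay away from zero along some subsequence, however sparse.

\begin{proposition} \label{prop:fixed_point}
If the orbit of some $\Gamma \in \Tdf$ does not converge to $\Lambda^0$, then $(C,\Lambda)$ is persistent.
\end{proposition}

\begin{proof}
Let $f_n$ be the profile of $\Gamma_n$.
By Lemma~\ref{lemma:compact} and a diagonal argument, there are $n_1 < n_2 < \ldots$ and $g_j \in \Dec_1$ with $g_0 \neq 0$ and
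\begin{equation*}
	f_{n_k+j} \to g_j \quad\text{almost everywhere, for every } j \in \Z ~.
\end{equation*}
Lemma~\ref{lemma:operator} gives $Tg_j = g_{j+1}$.
We show that $w := \inf_{j \in \Z} g_j$ is a nonzero fixed point.

\emph{Step 1: Shift invariance.}
For a finite nonempty set $J \subset \Z \times (0,\infty)$, put
\begin{equation*}
	\widehat f_n := \max_{(j,s) \in J} D_s f_{n+j} \quad (n \text{ large}) ~, \qquad \widehat g_i := \max_{(j,s) \in J} D_s g_{i+j} \quad (i \in \Z) ~.
\end{equation*}
As $T$ preserves the order and commutes with dilations, $T\widehat f_n \geq \widehat f_{n+1}$. Hence
\begin{equation*}
	\norm{\widehat f_n} - \norm{\widehat f_{n+1}} = \ell(\widehat f_n) + \norm{T\widehat f_n - \widehat f_{n+1}} ~.
\end{equation*}
The left-hand side telescopes, so both terms on the right tend to zero.
Along $n = n_k+i$, Lemma~\ref{lemma:operator} and Fatou's lemma give $\ell(\widehat g_i) = 0$ and $T\widehat g_i = \widehat g_{i+1}$.
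Consequently,
\begin{equation} \label{eqn:stationary}
	\Bigl\lVert \max_{(j,s) \in J} D_s g_{i+j} \Bigr\rVert \quad\text{does not depend on } i \in \Z ~.
\end{equation}
In particular, $\ell(g_i) = 0$, and the quantities
\begin{equation*}
	\mu := \norm{g_i} > 0 ~, \qquad d(n) := \norm{g_{i+n} - g_i} ~, \qquad r(n) := \norm{g_{i+n} \wedge g_i} = \mu - \tfrac12 d(n)
\end{equation*}
do not depend on $i$.
Furthermore, $Tw \leq \inf_j g_{j+1} = w$ and $\ell(w) \leq \ell(g_0) = 0$, so $Tw = w$.
It remains to prove $w \neq 0$.

\emph{Step 2: $r(n)$ does not tend to zero as $n \to \infty$.}
Assume that it does.
By dominated convergence, $\varepsilon_k := \norm{(g_0 - f_{n_k})_+} \to 0$.
After thinning out $(n_k)$, we may suppose that $\sum_k \varepsilon_k \leq 1$ and $\sum_{k<l} r(n_l - n_k) \leq 1$.
Fix $N$ and put $n := n_N$.
For $k \leq N$, applying $T^{n-n_k}$ gives $\norm{(g_{n-n_k} - f_n)_+} \leq \varepsilon_k$.
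Nonnegative numbers satisfy $\max_k a_k \geq \sum_k a_k - \sum_{k<l} a_k \wedge a_l$, and therefore
\begin{equation*}
	N\mu - 1 \leq \Bigl\lVert \max_{k \leq N} g_{n-n_k} \Bigr\rVert \leq \norm{f_n} + \sum_{k \leq N}\varepsilon_k \leq 2 ~.
\end{equation*}
This is false for large $N$.

An almost everywhere limit of a sequence taken from $\{g_j \mid j \in \Z\}$ has its norm in $[0,\mu]$. We distinguish two cases.

\emph{Step 3: Some limit has a norm $\nu \in (0,\mu)$.}
Let $g_{q_k} \to h_0$ almost everywhere with $\norm{h_0} = \nu$.
Passing to a subsequence, we may assume that
\begin{equation*}
	g_{j+q_k} \to h_j \quad\text{and}\quad g_{j-q_k} \to \widetilde h_j \quad\text{almost everywhere, for every } j \in \Z ~.
\end{equation*}
By Lemma~\ref{lemma:operator}, $Th_j = h_{j+1}$ and $\ell(h_j) = 0$. Thus $\norm{h_j} = \nu$ for all $j$.
The identity $\norm{f \wedge g} = \norm{f} + \norm{g} - \norm{f \vee g}$ and \eqref{eqn:stationary} yield, for all $i$, $s$ and $N$,
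\begin{equation*}
	\Bigl\lVert g_{i+q_k} \wedge \max_{|j| \leq N} D_s g_j \Bigr\rVert = \Bigl\lVert g_i \wedge \max_{|j| \leq N} D_s g_{j-q_k} \Bigr\rVert ~.
\end{equation*}
On each side, one of the two functions is integrable and independent of $k$.
We let $k \to \infty$ by dominated convergence, and then $s \to \infty$ and $N \to \infty$ by monotone convergence. This gives
\begin{equation*}
	\norm{h_i \wedge \beta} = \norm{g_i \wedge \alpha} ~, \qquad\text{where } \beta := \sup_j g_j(0+) \text{ and } \alpha := \sup_j \widetilde h_j(0+) ~.
\end{equation*}
Since $h_i \leq \beta$, the left-hand side equals $\nu$.
Hence $\alpha>0$ and $\norm{(g_i - \alpha)_+} = \mu-\nu$ for every $i$.
As $g_i$ is decreasing and bounded by $1$, it exceeds $\alpha$ on $(0,\mu-\nu)$.
Therefore $w \neq 0$.

\emph{Step 4: Every limit has norm $0$ or $\mu$.}
By Step~2, there is a $\delta \in (0,2\mu)$ for which $B := \{n \in \Z \mid d(n) \leq \delta\}$ is unbounded from above.
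Let $K := \{g_n \mid n \in B\}$.
An almost everywhere limit $h$ of a sequence in $K$ satisfies $\norm{h \wedge g_0} \geq \mu - \delta/2 > 0$.
So $\norm{h} = \mu$, and the convergence holds in $L^1$ by Scheff\'e's lemma.
Thus $K$ is relatively compact in $L^1$.

Choose a sequence in $B$ whose consecutive differences $q_k$ tend to $+\infty$ and along which $g_n$ converges in $L^1$.
Then $d(q_k) \to 0$, so every $g_n$ is the $L^1$-limit of $g_{n+q_k}$.
The open balls of radius $\delta$ around $g_1, g_2, \ldots$ therefore cover the closure of $K$, and finitely many, say those around $g_1,\ldots,g_P$, suffice.
In other words, for every $n \in B$ there is a $p \in \{1,\ldots,P\}$ with $n-p \in B$.
As $B$ is unbounded from above, any $P$ consecutive integers contain an element of $B$.
It follows that
\begin{equation*}
	\{g_n \mid n \in \Z\} \subset K \cup TK \cup \ldots \cup T^{P-1}K
\end{equation*}
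is relatively compact in $L^1$, and Lemma~\ref{lemma:compact} gives $w \neq 0$.
\end{proof}

Together, the two propositions yield our main result.

\begin{theorem} \label{thm:alternative}
Let $C \in \Cop$ and $\Lambda \in \Tdf$, and let $(\Gamma_n)$ be the orbit of any $\Gamma \in \Tdf\setminus\{\Lambda^0\}$, for instance $\Gamma_n = \Lambda^{*_C n}$.
\begin{enumerate}
	\item If $(C,\Lambda)$ is not persistent, then $\Gamma_n \to \Lambda^0$.
	\item If $(C,\Lambda)$ is persistent, then $(\Gamma_n)$ is asymptotically almost periodic, and there is an $\varepsilon>0$ such that $\Gamma_n \geq \varepsilon\Lambda^+$ for all $n$.
\end{enumerate}
In both cases, the Ces\`aro means $\frac1n\sum_{k=1}^n \Gamma_k$ converge uniformly on $[0,1]^2$ to a tail dependence function. The limit is $\Lambda^0$ exactly in the first case.
\end{theorem}

\begin{proof}
The first case is Proposition~\ref{prop:fixed_point}.
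In the second case, let $f_n$ be the profile of $\Gamma_n$.
Proposition~\ref{prop:compact_orbit} and Lemma~\ref{lemma:compact} provide an $\eta \in (0,1]$ with $f_n \geq \eta\ind_{(0,\eta)}$ for all $n$. By \eqref{eqn:profile}, $\Gamma_n \geq \eta^2\Lambda^+$.

Given $\delta>0$, choose $N$ such that every $f_k$ is within distance $\delta$ of some $f_j$ with $j \leq N$.
As $T$ is nonexpansive,
\begin{equation} \label{eqn:net}
	\norm{f_{k+i} - f_{j+i}} \leq \delta \qquad\text{for all } i \geq 0 ~.
\end{equation}
For $k>N$, the number $p := k-j \in [k-N,k]$ thus satisfies $\norm{f_{n+p} - f_n} \leq \delta$ for all $n \geq N$.
This proves the asymptotic almost periodicity.

Now put $A_L(k) := \frac1L\sum_{i=1}^{L} f_{k+i}$.
By \eqref{eqn:net}, $\norm{A_L(k) - A_L(0)} \leq \delta + 2N/L$ for all $k$ and $L$.
Splitting a long sum into blocks of length $L$, we find
\begin{equation*}
	\limsup_{n \to \infty}\, \norm{A_n(0) - A_L(0)} \leq \delta + \frac{2N}{L} ~.
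\end{equation*}
So $(A_n(0))$ is a Cauchy sequence in the closed convex set $\Dec_1 \subset L^1$.
Its limit is the profile of the Ces\`aro limit, which is at least $\eta^2\Lambda^+$.
\end{proof}

\section{Persistence of tail dependence} \label{section:persistence}

In Remark~\ref{remark:coupling}, we have $f(Y) \leq e^{-X}$.
For large $X$, the step from $X$ to $X'$ therefore only involves $C(a,v)$ for small $a$.
To measure its drift, we define for $a \in (0,1]$
\begin{equation*}
	G_a(v) := \frac{C(a,v)}{a} ~, \qquad \gamma^\pm(a) := \EE[\log_\pm M \mid U<a] ~, \qquad \gamma(a) := \gamma^+(a) - \gamma^-(a) ~.
\end{equation*}
By \eqref{eqn:multiplier},
\begin{equation} \label{eqn:gamma}
	\gamma^+(a) = \int_1^\infty G_a(S(t)) \frac{\mathrm{d}t}{t} \leq \frac1a ~, \qquad \gamma^-(a) = \int_0^1 \bigl(1 - G_a(S(t))\bigr) \frac{\mathrm{d}t}{t} \in [0,\infty] ~.
\end{equation}

\begin{proposition} \label{prop:drift}
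Let $C \in \Cop$ and $\Lambda \in \Tdf$, and put $\overline\gamma(a) := \sup_{0<b \leq a} \gamma(b)_+$.
\begin{enumerate}
	\item If $\EE\log_- M < \infty$ and $\liminf_{a \searrow 0}\gamma(a) > 0$, then $(C,\Lambda)$ is persistent.
	\item The pair $(C,\Lambda)$ is not persistent if
	\begin{equation*}
		\limsup_{a \searrow 0}\gamma^+(a) < \infty ~, \qquad \liminf_{a \searrow 0}\gamma^-(a) > 0 \qquad\text{and}\qquad \int_0^1 \overline\gamma(a)\frac{\mathrm{d}a}{a} < \infty ~.
	\end{equation*}
\end{enumerate}
\end{proposition}

\begin{proof}
\leavevmode
\begin{enumerate}
\item There are $a_0, \eta, K > 0$ with $\gamma \geq \eta$ on $(0,a_0]$ and $\gamma \geq -K$ on $(0,1]$.
Let $f_n := T^n\ind_{(0,1)}$.
Since $M>0$ almost surely, $\ell$ vanishes and $\norm{f_n} = 1$.
Put $e_n := \int_0^\infty f_n(t)\log t \dd t$.
The bound $f_n \leq 1$ gives $\int_0^\infty f_n(t)\log_- t \dd t \leq 1$, so $e_n \geq -1 = e_0$.

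Suppose that $e_n$ is finite.
Under $\QQ_{f_n}$, the variable $\log_+M \leq X_+ + X'_-$ is then integrable.
Hence $\log M$ has a well-defined mean, which equals $\int f_n\gamma(f_n) \geq -K$. Here the integrand is read as zero where $f_n$ vanishes.
By induction, all $e_n$ are finite, and
\begin{equation*}
	e_{n+1} = e_n - \int_0^\infty f_n(t)\,\gamma(f_n(t)) \dd t \leq e_n - \eta + (\eta+K)\int_{\{f_n > a_0\}} f_n(t) \dd t ~.
\end{equation*}
If $(C,\Lambda)$ were not persistent, then $f_n \to 0$ almost everywhere by Theorem~\ref{thm:alternative}.
The last integral extends over a subset of $(0,1/a_0)$ and would tend to zero.
This would force $e_n \to -\infty$, a contradiction.

\item We use the following well-known fact. If two real random variables $A$ and $A'$ have the same law, then $(A'-A)_+$ and $(A'-A)_-$ have the same mean in $[0,\infty]$.
Indeed, the events $\{A \leq x < A'\}$ and $\{A' \leq x < A\}$ have equal probability, and one integrates over $x$.

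The assumptions and \eqref{eqn:gamma} show that $\gamma^+$ is bounded.
As $a\gamma^-(a)$ is increasing, we also have $\gamma^- \geq \eta$ on $(0,1]$ for some $\eta>0$.
Suppose that $w$ is a nonzero fixed point, dilated so that $\norm{w} = 1$.
Then $\ell(w)=0$. For the rest of the proof, expectations refer to $\QQ := \QQ_w$, under which $X$ and $X'$ have the same law.
Since $(X'-X)_- = \log_+M$ is integrable, so is $X'-X$.
Moreover,
\begin{equation} \label{eqn:upward}
	\EE[(X'-X)_+ \mid X] \geq \eta ~.
\end{equation}
In particular, $X$ is unbounded from above, because \eqref{eqn:upward} would fail near a finite essential supremum.

For $x \geq 0$, we have the pointwise inequality
\begin{equation*}
	(X'-x)_+ - (X-x)_+ \geq (X'-X)\ind_{\{X>x\}} + (X'-x)_+\ind_{\{X \leq x\}} ~.
\end{equation*}
Its left-hand side is integrable and, by the fact above, has mean zero.
Using $w(Y) \leq e^{-X}$, we obtain
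\begin{equation*}
	\EE[(X'-x)_+ ;\, X \leq x] \leq \EE[\gamma(w(Y)) ;\, X>x] \leq \overline\gamma(e^{-x})\,\QQ(X>x) ~.
\end{equation*}
We integrate over $x \in (L,\infty)$, where $L \geq 0$. Together with \eqref{eqn:upward} and Jensen's inequality, this yields
\begin{equation*}
	\frac{\eta^2}{2}\,\QQ(X>L) \leq \frac12\,\EE\bigl[(X'-X)_+^2 ;\, X>L\bigr] \leq \QQ(X>L)\int_0^{e^{-L}} \overline\gamma(a)\frac{\mathrm{d}a}{a} ~.
\end{equation*}
Dividing by $\QQ(X>L)>0$ and letting $L \to \infty$ gives a contradiction. \qedhere
\end{enumerate}
\end{proof}

We can now address the question for which copulas the iterates behave as they do for $\Pi$.
The relevant quantity is
\begin{equation*}
	\kappa_C(a) := \int_0^1 \left(\frac{C(a,v)}{av} - 1\right)_+ \dd v ~, \qquad a \in (0,1] ~.
\end{equation*}
It vanishes identically if and only if $C \leq \Pi$.

\begin{theorem} \label{thm:copulas}
Let $C \in \Cop$.
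\begin{enumerate}
	\item If $\kappa_C(a) \to 0$ as $a \searrow 0$, then for all $\Lambda \in \Tdf$,
	\begin{equation} \label{eqn:dichotomy}
		\lim_{n \to \infty}\Lambda^{*_C n} = \begin{cases} \Lambda^+ & \text{if } \Lambda = \Lambda^+ ~, \\ \Lambda^0 & \text{otherwise.} \end{cases}
	\end{equation}
	\item Suppose that $G(v) := \lim_{a \searrow 0} C(a,v)/a$ exists for every $v$ and that $\liminf_{a \searrow 0}\kappa_C(a) > 0$.
	Then there are strict $\Lambda \neq \Lambda^+$, arbitrarily close to $\Lambda^+$ on $[0,1]^2$, for which $(C,\Lambda)$ is persistent.
\end{enumerate}
In particular, if the limits $G$ and $\kappa_C(0+) \in [0,\infty]$ exist, then \eqref{eqn:dichotomy} holds for all $\Lambda$ if and only if $\kappa_C(0+) = 0$.
\end{theorem}

\begin{proof}
\leavevmode
\begin{enumerate}
\item The claim is trivial for the unit element, so let $\Lambda \neq \Lambda^+$. All limits below refer to $a \searrow 0$.
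If $G_a(v) \geq v+2\varepsilon$, then $G_a(v') \geq v'+\varepsilon$ for $v' \in [v,v+\varepsilon]$, and hence $\kappa_C(a) \geq \varepsilon^2$.
Thus $\limsup G_a(v) \leq v$ for every $v$.
Fatou's lemma in \eqref{eqn:gamma} gives $\liminf\gamma^-(a) \geq \EE\log_-M$.
For $R \geq 1$, the bound $S(t) \leq 1/t$ implies
\begin{equation*}
	\int_R^\infty G_a(S(t))\frac{\mathrm{d}t}{t} \leq \int_0^{1/R} \frac{G_a(v)}{v} \dd v \leq \frac1R + \kappa_C(a) ~.
\end{equation*}
Applying the reverse Fatou lemma on $[1,R]$ and then letting $R \to \infty$, we get $\limsup\gamma^+(a) \leq \EE\log_+M < \infty$.

Now $\log M \leq M-1$, with strict inequality on a set of positive probability. Since $\EE M \leq 1$, it follows that $\EE\log_+M < \EE\log_-M$.
Therefore $\liminf\gamma^-(a) > 0$, and $\overline\gamma$ is bounded and vanishes near zero.
Proposition~\ref{prop:drift} and Theorem~\ref{thm:alternative} prove \eqref{eqn:dichotomy}.

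\item First suppose that $G(v_0) > v_0$ for some $v_0$, which necessarily lies in $(0,1)$.
Take $m := 1 + \varepsilon(\ind_{(0,v_0)} - v_0)$. Then
\begin{align*}
	\lim_{a \searrow 0}\gamma(a) &= G(v_0)\log\bigl(1+\varepsilon(1-v_0)\bigr) + \bigl(1-G(v_0)\bigr)\log(1-\varepsilon v_0) \\
	&= \varepsilon\bigl(G(v_0)-v_0\bigr) + O(\varepsilon^2) ~,
\end{align*}
which is positive for small $\varepsilon>0$.

Otherwise, $G(v) \leq v$ for all $v$.
For each $\varepsilon \in (0,1)$, the contribution of $[\varepsilon,1]$ to $\kappa_C(a)$ then tends to zero by bounded convergence. Hence
\begin{equation*}
	\liminf_{a \searrow 0}\int_0^\varepsilon \frac{G_a(v)}{v} \dd v \geq k := \liminf_{a \searrow 0}\kappa_C(a) > 0 ~.
\end{equation*}
Take $m(v) := (1+\varepsilon)^{-1}\max\{1,\sqrt{\varepsilon/v}\}$.
As $G_a$ is the distribution function of $V$ given $U<a$,
\begin{equation*}
	\gamma(a) = \frac12\int_0^\varepsilon \frac{G_a(v)}{v} \dd v - \log(1+\varepsilon) ~,
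\end{equation*}
whose lower limit is positive for $\varepsilon < k/2$.

In both cases, $m$ is decreasing, nonconstant and bounded away from zero, with $\int_0^1 m = 1$, and $m \to 1$ in $L^1(0,1)$ as $\varepsilon \searrow 0$.
The associated $\Lambda$ has the required properties by \eqref{eqn:multiplier} and Proposition~\ref{prop:drift}. \qedhere
\end{enumerate}
\end{proof}

For the idempotents, it suffices that one of $C$ and $C^T$ satisfies the condition.

\begin{corollary}
If $\kappa_C(a) \to 0$ or $\kappa_{C^T}(a) \to 0$ as $a \searrow 0$, then $\Lambda^0$ and $\Lambda^+$ are the only solutions of $\Lambda *_C \Lambda = \Lambda$ in $\Tdf$.
\end{corollary}

\begin{proof}
An idempotent equals all of its iterates with $n \geq 1$, so \eqref{eqn:dichotomy} settles the first case. The second reduces to the first by \eqref{eqn:transpose}.
\end{proof}

\begin{example}
The copula $C(a,v) = av + a^2(1-a)v(1-v)$ exceeds $\Pi$ on the whole open unit square. Nevertheless, $\kappa_C(a) = a(1-a)/2$, and \eqref{eqn:dichotomy} holds.
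More generally, we may glue $\Pi$ to an arbitrary copula $\widetilde C$ as in \cite{Siburg.2008}:
\begin{equation*}
	C_\varepsilon(a,v) := \begin{cases} av & \text{for } a \leq \varepsilon ~, \\ \varepsilon v + (1-\varepsilon)\,\widetilde C\bigl(\frac{a-\varepsilon}{1-\varepsilon}, v\bigr) & \text{for } a > \varepsilon ~. \end{cases}
\end{equation*}
Each $C_\varepsilon$ satisfies \eqref{eqn:dichotomy}, and $C_\varepsilon \to \widetilde C$ uniformly as $\varepsilon \searrow 0$.
So \eqref{eqn:dichotomy} holds on a dense subset of $\Cop$.
\end{example}

\begin{example}
Let $C$ be left tail decreasing, that is, let $a \mapsto C(a,v)/a$ be decreasing for every $v$.
Then $C \geq \Pi$, the function $\kappa_C$ is decreasing, and both limits in Theorem~\ref{thm:copulas} exist.
Hence $\Pi$ is the only left tail decreasing copula for which \eqref{eqn:dichotomy} holds for all $\Lambda$.
\end{example}

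For smooth copulas, the two parts of Proposition~\ref{prop:drift} leave no gap, even when the limiting drift is zero.

\begin{theorem} \label{thm:smooth}
Suppose that $C$ has a strictly positive, H\"older continuous density $c$ on $[0,1]^2$, and let $\Lambda \in \Tdf \setminus \{\Lambda^+\}$.
Then $\Lambda^{*_C n} \to \Lambda^0$ if and only if
\begin{equation*}
	\gamma_0 := \int_0^1 c(0,v)\log m(v) \dd v \leq 0 ~,
\end{equation*}
where the value $\gamma_0 = -\infty$ is allowed.
\end{theorem}

\begin{proof}
Given $U<a$, the variable $V$ has density $c_a(v) = a^{-1}\int_0^a c(u,v) \dd u$.
These densities lie between two positive constants, and $c_a = c(0,\cdot) + O(a^\beta)$ uniformly for some $\beta>0$.
As $\EE\log_+M \leq 1$ and $\EE\log_-M > 0$, the function $\gamma^+$ is bounded and $\gamma^-$ is bounded away from zero.

If $\EE\log_-M = \infty$, then $\gamma_0 = -\infty$ and $\overline\gamma = 0$.
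Otherwise, $\gamma(a) = \gamma_0 + O(a^\beta)$.
Thus $\gamma_0 \leq 0$ implies $\overline\gamma(a) = O(a^\beta)$, and the second part of Proposition~\ref{prop:drift} applies. For $\gamma_0>0$, the first part applies.
Theorem~\ref{thm:alternative} completes the proof.
\end{proof}

\begin{example}
Let $C(a,v) = av + \theta av(1-a)(1-v)$ be the Farlie--Gumbel--Morgenstern copula with $|\theta|<1$, and let $\Lambda = \Lambda_\sigma$ be a H\"usler--Reiss function.
Then $c(0,v) = 1+\theta(1-2v)$ and $\log m(v) = -\sigma\Phi^{-1}(v) - \sigma^2/2$, where $\Phi$ is the standard normal distribution function. This gives
\begin{equation*}
	\gamma_0 = \frac{\theta\sigma}{\sqrt\pi} - \frac{\sigma^2}{2} ~.
\end{equation*}
The iterates therefore tend to zero exactly when $\sigma \geq 2\theta/\sqrt\pi$.
\end{example}

\section{Convergence of persistent iterates} \label{section:convergence}

In this section, $C$ has full support, meaning that every nonempty open rectangle in $[0,1]^2$ has positive $C$-volume, and $(C,\Lambda)$ is persistent.
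The proof of Proposition~\ref{prop:compact_orbit} gave $\PP(U<\alpha, M=0) = 0$ for some $\alpha>0$. As $\{m = 0\}$ is an interval, full support forces $M>0$ almost surely.

Let $\Sigma$ be the support of the law of $M$ in $(0,\infty)$, and let $H$ be the closed multiplicative subgroup of $(0,\infty)$ generated by the ratios $z/z'$ with $z,z' \in \Sigma$.

\begin{definition}
We call $\Lambda$ periodic if there is an $\omega \in \R$ such that $M^{\mathrm{i}\omega}$ is almost surely equal to a constant $\zeta \neq 1$. Otherwise, $\Lambda$ is called aperiodic.
\end{definition}

If $\Lambda$ is aperiodic, then $\Sigma \subset H$.
Indeed, a character $z \mapsto z^{\mathrm{i}\omega}$ which is trivial on $H$ is constant on $\Sigma$ and hence trivial on $\Sigma$, and $H$ is the intersection of the kernels of these characters.
The next lemma describes when $T$ fails to contract strictly.

\begin{lemma} \label{lemma:strict}
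Let $C$ have full support and let $(C,\Lambda)$ be persistent.
Suppose that $f,g \in \Dec$ satisfy $\norm{T^nf - T^ng} = \norm{f-g}$ for all $n$, and $\int_A f = \int_A g$ for every open set $A \subset (0,\infty)$ with $HA = A$.
Then $f = g$.
\end{lemma}

\begin{proof}
Put $f_n := T^nf$ and $g_n := T^ng$. Then $f_{n+1} - g_{n+1} = \psi_n^+ - \psi_n^-$, where
\begin{equation*}
	\psi_n^+(t) := \EE[M ;\, g_n(tM) \leq U < f_n(tM)]
\end{equation*}
and $\psi_n^-$ is defined with $f_n$ and $g_n$ exchanged.
Since $\norm{\psi_n^+} + \norm{\psi_n^-} = \norm{f_n-g_n}$, the first assumption gives $\psi_n^+\psi_n^- = 0$ almost everywhere.

The sets $A_n^+ := \{t \mid f_n(t+) > g_n(t-)\}$ and $A_n^- := \{t \mid g_n(t+) > f_n(t-)\}$ are open, and they differ from $\{f_n>g_n\}$ and $\{f_n<g_n\}$ by countable sets.
Let $z \in \Sigma$ and $tz \in A_n^+$.
There are numbers $a<a'$ and an open interval $W \ni z$ such that $g_n(tz') < a < a' < f_n(tz')$ for all $z' \in W$.
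The set $m^{-1}(W)$ is an interval of positive length, so full support yields $\psi_n^+(t)>0$.
Hence $A_n^+/z \subset A_{n+1}^+$ up to a null set, and likewise $A_n^-/z \subset A_{n+1}^-$.

It follows that, for all $z_k, z_k' \in \Sigma$, the open sets $A_0^+/(z_1\cdots z_n)$ and $A_0^-/(z_1'\cdots z_n')$ meet in a null set, so they are disjoint.
The quotients $z_1'\cdots z_n'/(z_1\cdots z_n)$ form a dense subgroup of $H$.
Thus the open set $A := HA_0^+$ does not meet $A_0^-$, and the second assumption gives $\norm{(f-g)_+} = \int_A(f-g) = 0$.
By symmetry, $f=g$.
\end{proof}

\begin{theorem} \label{thm:convergence}
Let $C$ have full support and let $(C,\Lambda)$ be persistent.
Then the iterates $\Lambda^{*_C n}$ converge if and only if $\Lambda$ is aperiodic.
In that case, the orbit of every $\Gamma \in \Tdf$ converges to a solution $\Gamma^* \in \Tdf$ of
\begin{equation} \label{eqn:limit}
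	\Gamma^* *_C \Lambda = \Gamma^* ~, \qquad \Gamma^*(1,\infty) = \Gamma(1,\infty) ~.
\end{equation}
If $H = (0,\infty)$, then $\Lambda$ is aperiodic and the solution of \eqref{eqn:limit} is unique.
\end{theorem}

\begin{proof}
Let $f_n$ be the profile of $\Gamma_n$.
By Proposition~\ref{prop:compact_orbit}, this sequence is relatively compact in $L^1$. Since $M>0$, we have $\norm{f_n} = \Gamma(1,\infty)$ for all $n$.

Suppose that $\Lambda$ is aperiodic, and let $g$ be the $L^1$-limit of a subsequence of $(f_n)$.
The numbers $\norm{f_{n+1}-f_n}$ decrease to some $\delta$, so $\norm{T^{n+1}g - T^ng} = \delta$ for all $n \geq 0$.
As $M \in H$ almost surely, \eqref{eqn:duality} gives $\int_A Tg = \int_A g$ for every open $A$ with $HA = A$.
Lemma~\ref{lemma:strict} yields $Tg = g$.
Consequently, $\norm{f_n-g}$ is decreasing, and it tends to zero because a subsequence does.
The function $\Gamma^*$ with profile $g$ solves \eqref{eqn:limit}.

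Suppose instead that $M^{\mathrm{i}\omega} = \zeta \neq 1$ almost surely, and take $f_0 = \ind_{(0,1)}$.
By linearity, \eqref{eqn:duality} extends to bounded complex $\varphi$, and it gives
\begin{equation} \label{eqn:rotation}
	\int_0^\infty t^{\mathrm{i}\omega} f_n(t) \dd t = \frac{\zeta^{-n}}{1+\mathrm{i}\omega} ~.
\end{equation}
So $(f_n)$ does not converge in $L^1$. Being relatively compact, it does not converge almost everywhere either, and the iterates diverge.

Finally, let $H = (0,\infty)$.
A character which is constant on $\Sigma$ is trivial on $H$, so $\Lambda$ is aperiodic.
The only $H$-invariant sets are $\emptyset$ and $(0,\infty)$. By Lemma~\ref{lemma:strict}, two fixed points with the same norm therefore coincide.
\end{proof}

For the Gaussian copula with $\rho \in (0,1)$ and $\Lambda = \Lambda_\sigma$, the theorem shows that the orbit of every $\Gamma$ with $\Gamma(1,\infty) = 1$ converges to $\Lambda_{\sigma/(2\rho)}$.
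Our last example shows that almost periodicity cannot be replaced by periodicity in Theorem~\ref{thm:alternative}, even for a polynomial copula.

\begin{example}
Let $C$ be the Farlie--Gumbel--Morgenstern copula with $\theta \in (0,1)$, and let
\begin{equation*}
	\Lambda(x,y) = \tfrac12\min\{x,(1+\varepsilon)y\} + \tfrac12\min\{x,(1-\varepsilon)y\} ~.
\end{equation*}
Then $\gamma_0 = \theta\varepsilon/2 + O(\varepsilon^2)$, so $(C,\Lambda)$ is persistent for small $\varepsilon>0$.
With $\omega := 2\pi/\log\frac{1+\varepsilon}{1-\varepsilon}$, we have
\begin{equation*}
	M^{\mathrm{i}\omega} = e^{2\pi\mathrm{i}q} ~, \qquad\text{where } q := \frac{\log(1+\varepsilon)}{\log(1+\varepsilon) - \log(1-\varepsilon)} ~.
\end{equation*}
As $q$ is a nonconstant analytic function of $\varepsilon$, it is irrational for all but countably many $\varepsilon$.
For such $\varepsilon$, Equation~\eqref{eqn:rotation} shows that the iterates do not converge along any arithmetic progression. Their Ces\`aro means nevertheless converge to a nonzero limit.
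\end{example}

\end{document}
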